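# When is the sum of any k eigenvalues of a white Wishart matrix asymptotically normal?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $S$ be the data covariance matrix of $n\ge d+3$ independent standard normal vectors in $\mathbb R^d$. We determine, up to absolute constants, the variance of every linear combination of the ordered eigenvalues of $S$. For nonnegative coefficients, the total variation distance to the normal distribution is bounded by a power of a Lindeberg-type ratio. As $d\to\infty$, such a combination is asymptotically normal if and only if this ratio tends to zero. In particular, the sum of $k$ eigenvalues is then asymptotically normal for every choice of the $k$ ranks if and only if $k(n-d+k)/(nd^{1/3})\to\infty$.

## 1 Introduction

Let $S=\frac1n\sum_{i=1}^n x_ix_i^\top$, where the $x_i$ are independent standard normal vectors in $\mathbb R^d$, and let $\lambda_1<\dots<\lambda_d$ be its eigenvalues. We assume $n\ge d+3$ throughout. The letters $c,C$ denote positive absolute constants, and $A\asymp B$ means $cB\le A\le CB$.

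Akama [1] used the VC dimension of principal component analysis (PCA) to bound both tails of the sum of any $k$ eigenvalues of $S$. His bounds are the same for all $\binom dk$ choices, but the distribution of the sum depends on the choice. The trace is asymptotically normal, whereas $\lambda_d$ has a Tracy–Widom limit [12]. For which sets $I$ is $\sum_{i\in I}\lambda_i$ nearly normal, and how large must $k$ be for this to hold for all $I$ of size $k$?

The answer uses the numbers

$$\alpha=\frac{n-d-1}2\ge1,\qquad h_i=\min(i,d+1-i),\qquad \delta_i=\frac{d^{1/6}(i+\alpha)^{4/3}}{n^{5/6}\,\big(i(d+1-i)\big)^{1/3}} .$$

We prove that, for all real $a_1,\dots,a_d$,

$$\operatorname{Var}\sum_i a_i\lambda_i\asymp\frac1{n^2}\sum_{\nu=1}^d\frac1\nu\Big(\sum_i a_i\delta_i\sin\frac{\pi\nu i}{d+1}\Big)^2 .$$

As $d\to\infty$, the sum over $I$ is asymptotically normal exactly when $\max_{i\in I}\delta_i/n$ is negligible compared with its standard deviation. This holds for all $I$ of size $k$ exactly when $k(n-d+k)/(nd^{1/3})\to\infty$. Thus the threshold is $k\gg d^{1/3}$ if $n\ge2d$, and $k\gg d^{2/3}$ if $n-d$ is bounded.

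Earlier central limit theorems concern special sets of ranks. A fixed number of eigenvalues away from the extremes was treated by Gustavsson [10] for the Gaussian unitary ensemble, by Su [18] for complex Wishart matrices, and by Bourgade, Mody and Pain [5] in the bulk of beta ensembles. See [15] for recent work on one rank at a time. The closest result is that of Bao, Pan and Zhou [3], on the $k$ smallest eigenvalues of certain complex Wigner matrices with $k/d$ tending to a limit in $(0,1)$. O'Rourke and Soshnikov [17] choose the ranks at random. Variance bounds are known for single eigenvalues [8] and for differences of bulk eigenvalues [19]. We know of no earlier result of either kind that is sharp for arbitrary ranks.

Section 2 recalls the tools. In Section 3 we determine the spacings of the expected eigenvalues. Section 4 proves the variance formula, and Section 5 proves the normal approximation and its converse. The last section lists what remains open.

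## 2 Log-concavity and Stein's method

**Proposition 1** ([7, Chapters 1–2], [11, §3.1]).

(a) *Marginals of log-concave functions are log-concave.*

(b) *If $R$ has a log-concave density, then $\|R-ER\|_{L^6}\le C\|R-ER\|_{L^2}$.*

(c) *Let $R,R'>0$ have the same mean, and let the density of $R$ divided by that of $R'$ be log-concave. Then $Ef(R)\le Ef(R')$ for convex $f$.*

**Proposition 2** ([6]). *If $X$ has density proportional to $e^{-U}$ on an open convex set and $\nabla^2U$ is positive definite, then $\operatorname{Var}\langle a,X\rangle\le E\langle a,\nabla^2U(X)^{-1}a\rangle$.*

**Proposition 3** ([16, Theorem 3.3.1]). *Let $Y$ be integrable and have a density. Its total variation distance to $N(0,1)$ is at most the supremum of $|E[f'(Y)-Yf(Y)]|$ over Lipschitz $f$ with $|f|\le\sqrt{\pi/2}$ and $|f'|\le2$.*

Log-concavity of ordered eigenvalues was exploited in [4, 11]. Inverse Hessians are estimated through electrical networks in [14], and the Hessian of a log-gas is treated as a nonlocal elliptic operator in [9]. Stein's method is applied to smooth linear statistics in [13].

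## 3 Expected eigenvalues of the data covariance matrix

Put $X_i=n\lambda_i/2$. We give every $v\in\mathbb R^d$ an extra coordinate $v_0=0$. Let $b_0=\alpha$ and $b_j=1$ for $j\ge1$. An *edge* is a pair $e=(i,j)$ with $0\le i<j\le d$, and we write

$$v_e=v_j-v_i,\qquad |e|=j-i,\qquad b_e=b_i .$$

The density of $X$ on $\{0<x_1<\dots<x_d\}$ is proportional to $e^{-U}$, where

$$U(x)=\sum_i x_i-\sum_e b_e\log x_e .$$

It vanishes on the boundary and decays exponentially. Hence

$$E\langle V,\nabla U\rangle=E\operatorname{div}V \tag{1}$$

for locally Lipschitz vector fields $V$ that grow at most polynomially, together with their derivatives.

Set $m=EX$, $g_i=m_i-m_{i-1}$, $r_e=X_e/m_e$ and $\theta_e=Er_e^{-1}$. Let $H=\nabla^2U(m)$, so that

$$Q(v):=\langle v,Hv\rangle=\sum_e b_es_e^2,\qquad s_e=v_e/m_e .$$

With $\theta_{ij}=\theta_{ji}$, constant fields in (1) give

$$\sum_{0\le j\le d,\ j\ne i}\frac{b_j\theta_{ij}}{m_i-m_j}=1\qquad(1\le i\le d). \tag{2}$$

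**Lemma 1.** *Let $p_e=b_e+|e|-1\ge|e|$. Then*

$$\operatorname{Var}r_e\le\frac1{p_e+1},\quad 0\le\theta_e-1\le\frac1{p_e},\quad Er_e^{-7/4}\le C,\quad P(r_e\le\varepsilon)\le(3\varepsilon)^{|e|}.$$

*If $|e|\ge2$, then also $Er_e^{-5/2}\le C$ and $E(r_e^{-1}-r_e)^2\le C/|e|$.*

*Proof.* Let $e=(i,j)$. For $i<l<j$, the function $(x_l-x_i)(x_j-x_l)/(x_j-x_i)$ is concave. So $e^{-U(x)}x_e^{-p}$ is log-concave for $0\le p\le p_e$, and the density of $r_e$ is $t^p$ times a log-concave function. Comparison with the gamma distribution of shape $p+1$ and mean one gives

$$Er_e^{\,q}\le\frac{\Gamma(p+1+q)}{\Gamma(p+1)(p+1)^q}\qquad(q\ge1\ \text{ or }\ -p-1<q\le0).$$

The upper bounds on moments follow by taking $p=p_e$, $1$ or $2$, and $\theta_e\ge1$ is Jensen's inequality. For the probability, take $p=-q=|e|$ and use $(p+1)^p/p!\le3^p$. ∎

**Lemma 2.** *If $a=Hv$, then*

$$\operatorname{Var}\langle a,X\rangle\le Q^+(v):=\sum_e b_es_e^2\,Er_e^2\le\tfrac32Q(v).$$

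*For every $A\subset\{1,\dots,d\}$, we have $\sum_{e\subset A}(\theta_e-1)\le C|A|$.*

*Proof.* For any $y$ we have $\langle a,y\rangle=\sum_e b_e(s_er_e)(y_e/X_e)$. By Cauchy–Schwarz, $\langle a,\nabla^2U(X)^{-1}a\rangle\le\sum_e b_es_e^2r_e^2$. Proposition 2 gives the first claim.

By Hölder's inequality and Proposition 1(b),

$$\theta_e-1=E\frac{(r_e-1)^2}{r_e}\le\|r_e-1\|_{L^6}^2\,\|r_e^{-1}\|_{L^{3/2}}\le C\operatorname{Var}r_e .$$

Let $H_A$ be the matrix of the form $\sum_{e\subset A}s_e^2$. It has rank at most $|A|$, and $0\preceq H_A\preceq H$. The first claim yields $\sum_{e\subset A}\operatorname{Var}r_e\le\frac32\operatorname{tr}(H^{-1}H_A)\le\frac32|A|$. ∎

We now compare the deterministic points $m_i$ with the Marchenko–Pastur law. Let $\xi_\pm=\frac12(\sqrt{n-1}\pm\sqrt d)^2$, and let

$$\rho(t)=\frac{\sqrt{(t-\xi_-)(\xi_+-t)}}{\pi t}\qquad(\xi_-\le t\le\xi_+).$$

This density has mass $d$. For $z=t+\mathrm i\eta$ with $\eta>0$, put

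$$F(z)=-1+\sum_{j=0}^d\frac{b_j}{z-m_j},\qquad F_0(z)=-1+\frac\alpha z+\int\frac{\rho(y)\,dy}{z-y}.$$

The classical formula for the Stieltjes transform reads

$$F_0(z)^2=(1-\alpha/z)^2-2d/z=(z-\xi_-)(z-\xi_+)/z^2 .$$

**Lemma 3.** *For an absolute constant $K$, we have $|F^2-F_0^2|\le K|\operatorname{Im}F|/\eta$ and $|F-F_0|\le K/\eta$.*

*Proof.* Multiply (2) by $(z-m_i)^{-1}-z^{-1}$, sum over $i$, and collect the terms of each edge. The result is

$$F^2-F_0^2=\sum_{j=1}^d\frac1{(z-m_j)^2}-2\sum_{e=(i,j)}\frac{b_e(\theta_e-1)}{(z-m_i)(z-m_j)} .$$

Put $\omega_j=|z-m_j|^{-1}$, so that $|\operatorname{Im}F|/\eta=\sum_{j\ge0}b_j\omega_j^2$. We must show that $\sum_e b_e(\theta_e-1)\omega_i\omega_j\le C\sum_j b_j\omega_j^2$.

For the edges $(0,j)$, use Lemma 1, Cauchy–Schwarz and $\sum_{j\ge1}(\alpha+j-1)^{-2}\le2/\alpha$.

For the other edges, number the points on each side of $t$ by $l=1,2,\dots$, in order of distance from $t$. If two points numbered $l\le l'$ lie on opposite sides, or if $l'\ge2l$, then $\theta_e-1\le3/(l+l')$. Hilbert's inequality bounds the contribution of these edges.

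Every remaining edge has both ends on one side, with numbers in $[2^q,2^{q+2})$ for some $q\ge0$. By Lemma 2, in the new numbering each side contributes at most $C\sum_q2^q\omega_{2^q}^2\le2C\sum_l\omega_l^2$. This proves the first inequality.

Both $F$ and $F_0$ have negative imaginary part. So $|F+F_0|\ge|\operatorname{Im}F|$, which gives the second. ∎

**Lemma 4.** *Let $\mu_i=(i+\alpha)^2/n$.*

(a) *$m_i\asymp\mu_i$ and $m_i\ge ch_i\delta_i$ for $1\le i\le d$.*

(b) *$|F(m_i+\mathrm i\eta)|\le C/\delta_i$ for $1\le i\le d$ and $\delta_i\le\eta\le h_i\delta_i$.*

(c) *$g_i\asymp\delta_i$ for $2\le i\le d$.*

*Proof.* We have $L:=\xi_+-\xi_-\asymp\sqrt{nd}$, $\xi_+\asymp n$ and $\xi_-\xi_+=\alpha^2$. Put

$$y_i=i^{2/3}(i+\alpha)^{4/3}n^{-5/6}d^{-1/6},\qquad y_i'=(d+1-i)^{2/3}n^{1/2}d^{-1/6}.$$

Both are at most $CL$. Since $n\asymp d+\alpha$,

$$\delta_i=\mu_i/\sqrt{y_iy_i'},\qquad \min(y_i,y_i')\asymp h_i\delta_i,\qquad \xi_-+y_i\asymp\mu_i . \tag{3}$$

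*Step 1: the extreme points.* Suppose $t=m_i\notin[\xi_-,\xi_+]$, and let $\Delta=\operatorname{dist}(t,\{0,\xi_-,\xi_+\})$. Choose $\eta$ with $\eta|F_0(z)|=2K$. Lemma 3 gives $|F+F_0|\ge|F_0|$, and then $|F-F_0|\le|\operatorname{Im}F|/2$. The number $F_0(t)$ is real, and $|F_0'/F_0|\le2/\Delta$ between $t$ and $z$. Hence

$$1/\eta\le|\operatorname{Im}F|\le2|\operatorname{Im}F_0|\le4\eta|F_0|/\Delta=8K/\Delta .$$

Thus $\eta/|z|\ge c\Delta/t$, and the choice of $\eta$ gives

$$\Delta\sqrt{|t-\xi_-||t-\xi_+|}\le Ct .$$

If $t>\xi_+$, this implies first $\Delta\le C\sqrt n$ and then $\Delta\le Cy_d'$. If $\xi_-/2\le t<\xi_-$, it implies $\Delta\le Cy_1$. If $t<\xi_-/2$, it implies $\alpha\le C$, so that $\xi_-\le C/n\le Cy_1$. In the last case, summing (2) over $i$ shows that $m_1\ge\alpha/d\ge c\xi_-$. Altogether,

$$m_d\le\xi_++Cy_d',\qquad m_1\ge\xi_--Cy_1,\qquad m_1\ge c\xi_- . \tag{4}$$

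*Step 2: counting.* Fix a smooth $\varphi$ with $1_{[-1,1]}\le\varphi\le1_{(-2,2)}$. The Helffer–Sjöstrand formula writes $\varphi(t)=\int_{\mathbb C}\psi(z)(z-t)^{-1}d^2z$, where $\psi$ has compact support and $|\psi(z)|\le C|\operatorname{Im}z|$. The bound $K/\eta$ on a Stieltjes transform is invariant under affine rescaling. So, for every interval $J$,

$$N(J)\le\rho(2J)+C,\qquad \rho(J)\le N(2J)+C. \tag{5}$$

Here $N$ counts the points $m_1,\dots,m_d$, and $2J$ is the concentric open interval of twice the length.

For $0\le y\le CL$, integration gives

$$\rho([\xi_-,\xi_-+y])\asymp\frac{\sqrt L\,y^{3/2}}{\xi_-+y},\qquad \rho([\xi_+-y,\xi_+])\asymp\frac{\sqrt L\,y^{3/2}}n .$$

The first expression is of order $i$ at $y=y_i$, and the second is of order $d+1-i$ at $y=y_i'$. Their logarithmic derivatives with respect to $\log y$ lie in $[1/2,3/2]$.

By (4) and (5), at most $C$ points lie outside $(\xi_-,\xi_+)$. If $y=m_i-\xi_->0$, then (5) gives $i\le\rho([\xi_-,\xi_-+2y])+C$ and $\rho([\xi_-,\xi_-+y/2])\le i+C$. The same argument applies at $\xi_+$. Therefore, for an absolute constant $C_0$,

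$$\begin{aligned}|m_i-\xi_-|&\le Cy_i,& m_i-\xi_-&\ge cy_i\quad\text{if } i\ge C_0,\\ |\xi_+-m_i|&\le Cy_i',& \xi_+-m_i&\ge cy_i'\quad\text{if } d+1-i\ge C_0 .\end{aligned} \tag{6}$$

Now (3), (4) and (6) give (a). They also give $|F_0(m_i+\mathrm i\eta)|\le C\sqrt{y_iy_i'}/\mu_i$ for $\eta\le h_i\delta_i$. Part (b) follows by Lemma 3.

*Step 3: the upper bound in (c).* Let $i<d$. If $h_i\ge C_0$, then $\rho\asymp1/\delta_i$ on $[m_i,m_i+ch_i\delta_i]$. Applying (5) to an interval without points gives $\min(g_{i+1},ch_i\delta_i)\le C\delta_i$. This suffices when $h_i$ exceeds a large constant. For bounded $h_i$, (6) gives $g_{i+1}\le C\min(y_{i+1},y_i')\le C\delta_i$. Note that $\delta_{i+1}\asymp\delta_i$.

*Step 4: the lower bound in (c).* Fix $i\ge1$, and write $D_j=m_i-m_j$ and $\delta=\delta_i$. By (b),

$$\sum_j\frac{b_j}{D_j^2+\delta^2}\le\frac C{\delta^2},\qquad \Big|1-\sum_j\frac{b_jD_j}{D_j^2+\delta^2}\Big|\le\frac C\delta .$$

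In particular, the indices with $|D_j|\le\delta$ have total weight at most $C$. For the other indices,

$$\Big|\frac{\theta_{ij}}{D_j}-\frac{D_j}{D_j^2+\delta^2}\Big|\le\frac{\delta}{D_j^2+\delta^2}+\frac1{p_{ij}|D_j|}.$$

These errors, weighted by $b_j$, sum to at most $C/\delta$, by Cauchy–Schwarz and $\sum_{j\ne i}b_jp_{ij}^{-2}\le C$. So (2) implies

$$\Big|\sum_{0<|D_j|\le\delta}b_j\theta_{ij}/D_j\Big|\le C/\delta .$$

The terms with $j<i$ are positive, and $1\le\theta_{ij}\le2$. Hence $1/g_i\le C/g_{i+1}+C/\delta_i$, where $g_{d+1}=\infty$. At most $C$ points lie within $\delta_i$ of $m_i$, so some $j\in(i,i+C]$ has $g_j\ge c\delta_i$. A bounded number of iterations gives $g_i\ge c\delta_i$. ∎

## 4 Variance of a linear combination of eigenvalues

**Theorem 1.** *For all $n\ge d+3$ and $a\in\mathbb R^d$,*

$$\operatorname{Var}\langle a,X\rangle\asymp\langle a,H^{-1}a\rangle\asymp\sum_{\nu=1}^d\frac1\nu\Big(\sum_{i=1}^d a_i\delta_i\sin\frac{\pi\nu i}{d+1}\Big)^2 .$$

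**Corollary 1.** *We have $\operatorname{Var}X_i\asymp\delta_i^2\log(1+h_i)$. If $|i-j|\le\min(h_i,h_j)$, then $\operatorname{Var}(X_j-X_i)\le C\delta_i^2\log(1+|i-j|)$.*

For comparison, the bound in [19] for differences in the bulk of the Gaussian unitary ensemble has the power $7/3$ of the logarithm.

*Proof.* Let $G(i,j)=\sum_{\nu\le d}\nu^{-1}\sin\frac{\pi\nu i}{d+1}\sin\frac{\pi\nu j}{d+1}$. The estimate $\sum_{\nu\le d}\nu^{-1}\cos\nu t=\log\min(d,1/t)+O(1)$ on $[0,\pi]$ gives

$$G(i,j)=\frac12\log\frac{1+i+j}{1+|i-j|}+O(1)\qquad(i+j\le d+1). \tag{7}$$

Also $G(i,i)\ge1/2$, and $G$ is invariant under reversal of the indices. This proves the first claim.

For the second, write $X_j-X_i=\delta_i(X_j/\delta_j-X_i/\delta_i)+(1-\delta_i/\delta_j)X_j$. Apply (7) to the first term. For the other, use the first claim and $|1-\delta_i/\delta_j|\le C|i-j|/h_j$. ∎

To prove the theorem, we compare $H$ with a discrete half-Laplacian. Let $\Lambda$ be the symmetric matrix with eigenvectors $(\sin\frac{\pi\nu i}{d+1})_{i}$ and eigenvalues $\nu/(d+1)$, for $1\le\nu\le d$. Put $\|w\|_\beta=|\Lambda^\beta w|$, which decreases with $\beta$. For $1/4\le\beta\le3/4$,

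$$\|w\|_\beta^2\asymp\sum_{1\le i<j\le d}\frac{(w_i-w_j)^2}{|i-j|^{1+2\beta}}+\sum_{i=1}^d\frac{w_i^2}{h_i^{2\beta}} . \tag{8}$$

To see this, extend $w$ to an odd function on $\mathbb Z/(2d+2)\mathbb Z$. By Parseval's identity, $\|w\|_\beta^2\asymp\sum(w_i-w_j)^2\operatorname{dist}(i,j)^{-1-2\beta}$, summed over pairs on this cycle. For $1\le i\le d$ and $0\le j\le d+1$, we have $\operatorname{dist}(i,-j)\ge|i-j|$ and $\sum_j\operatorname{dist}(i,-j)^{-1-2\beta}\asymp h_i^{-2\beta}$. The parallelogram identity then gives (8).

Define

$$\mathcal E(v)=\sum_{i=1}^d\frac{(v_i-v_{i-1})^2}{\delta_i^2}+\sum_e\frac{b_es_e^2}{|e|}.$$

**Lemma 5.** *Let $v_i=\delta_iw_i$, $v_i'=\delta_iw_i'$ and $1/4\le\beta\le3/4$. Then*

$$|\langle v,Hv'\rangle|\le C\|w\|_\beta\|w'\|_{1-\beta},\qquad \mathcal E(v)\le C\|w\|_{3/4}^2,\qquad Q(v)\asymp\|w\|_{1/2}^2 .$$

*In particular, $\mathcal E(v)\le CQ(v)$.*

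*Proof.* Call $e=(i,j)$ *near* if $i\ge1$ and $|e|\le\min(h_i,h_j)$, and *far* otherwise.

For a near edge, $h_i\asymp h_j$, $m_e\asymp|e|\delta_i$ and $|\delta_j-\delta_i|\le C\delta_i|e|/h_i$. Hence

$$|s_e|\le C\Big(\frac{|w_e|}{|e|}+\frac{|w_i|}{h_i}\Big),\qquad \frac{|w_e|}{|e|}\le C\Big(|s_e|+\frac{|w_i|}{h_i}\Big). \tag{9}$$

By (8), it follows that

$$\sum_{e\text{ near}}|e|^{1-2\beta}s_e^2\le C\|w\|_\beta^2 . \tag{10}$$

If $i\ge1$ is an endpoint of a far edge, then $|e|\ge h_i/2$, and Lemma 4(a),(c) give $m_e\ge ch_i\delta_i$. Taking imaginary parts in Lemma 4(b), with $\eta=h_i\delta_i$ and $\eta=\delta_i$, we obtain

$$\sum_{e\ni i,\ e\text{ far}}\frac{b_e}{m_e^2}\le\frac C{h_i\delta_i^2},\qquad \sum_{e\ni i}\frac{b_e}{m_e^2}\le\frac C{\delta_i^2}. \tag{11}$$

Thus $\sum_{e\text{ far}}b_es_e^2/|e|\le C\sum_iw_i^2/h_i^2$. The edges $(i-1,i)$ with $i\ge2$ are near, so (10) completes the bound on $\mathcal E$.

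In $\langle v,Hv'\rangle$, the near edges are bounded by (10) and Cauchy–Schwarz. For the far edges, expand $v_ev_e'$. The diagonal terms contribute at most $C\sum_i|w_iw_i'|/h_i$, which is acceptable by (8).

For the cross terms, let $i,j\ge1$ be the endpoints, labelled so that $h_i\le h_j$. Let $l$ be the index with $h_l=h_j$ in the same half of $\{1,\dots,d\}$ as $i$. It lies between $i$ and $j$, so

$$m_e\ge ch_l\delta_l\ge c(h_j/h_i)^{2/3}h_i\delta_i .$$

Together with $m_e\ge ch_j\delta_j$, this gives $\delta_i\delta_j/m_e^2\le C(h_ih_j)^{-1}(h_i/h_j)^{2/3}$. In the variables $|w_i|h_i^{-\beta}$ and $|w_j'|h_j^{\beta-1}$, the cross terms therefore have kernel at most

$$C(h_ih_j)^{-1/2}\min(h_i/h_j,h_j/h_i)^{5/12}.$$

This is bounded on $\ell^2$, by Schur's test with the vector $(h_i^{-1/2})$. The first inequality follows, and so does $Q(v)\le C\|w\|_{1/2}^2$.

By (8) and (9), the reverse inequality reduces to the Hardy inequality

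$$\sum_iw_i^2/h_i\le CQ(v).$$

Split $\{1,\dots,d\}$ into consecutive blocks $B_p$ of sizes $1,2,\dots,2^{q-1},R,2^{q-1},\dots,2,1$, where $q\ge0$ and $2^q\le R<2^{q+2}$. On $B_p$ we have $h_i\asymp|B_p|$, and $\delta_i$ is comparable to a single number $\delta_{(p)}$. Let $M_p$ be the root mean square of $v$ on $B_p$. Let $E_p$ be the part of $Q(v)$ from edges between $B_p$ and $B_{p+1}$. The triangle inequality and Lemma 4(c) give

$$|M_{p+1}-M_p|\le C\delta_{(p)}\sqrt{E_p}.$$

Let $B_{p_*}$ contain $i_*=\lceil\min(\alpha,d/2)\rceil\asymp\alpha d/n$. On this block $|B_{p_*}|\alpha/m_i^2\asymp\delta_{(p_*)}^{-2}$, so the edges $(0,i)$ give $M_{p_*}\le C\delta_{(p_*)}\sqrt{Q(v)}$.

Up to constant factors, $\delta_i$ varies like $i^{-1/3}$ for $i\le i_*$, like $i$ between $i_*$ and $d/2$, and like $h_i^{-1/3}$ beyond $d/2$. Hence $\delta_{(p')}\le C2^{-|p-p'|/3}\delta_{(p)}$ for $p'$ between $p$ and $p_*$. Summing the increments from $p_*$ to $p$ gives

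$$\frac{M_p}{\delta_{(p)}}\le C2^{-|p-p_*|/3}\sqrt{Q(v)}+C\sum_{p'}2^{-|p-p'|/3}\sqrt{E_{p'}} .$$

By Young's inequality, $\sum_iw_i^2/h_i\asymp\sum_pM_p^2/\delta_{(p)}^2\le CQ(v)$. ∎

For the lower bound on the variance we use a Cramér–Rao argument. The score $\langle v,\nabla U\rangle$ generally has infinite variance, so we modify $v$ where eigenvalues nearly collide.

**Lemma 6.** *Let $a=Hv$ and $Y=\langle a,X-m\rangle$. There are a bounded random vector $V=v-u$ and a bounded random variable $Z$ such that*

(a) *$E[Zf(Y)]=E[\langle a,V\rangle f'(Y)]$ for Lipschitz $f$;*

(b) *$EQ(u)\le\min\{C\mathcal E(v),\,Q(v)/4\}$;*

(c) *$2E\langle a,V\rangle-EZ^2\ge Q^+(v)-C\mathcal E(v)$.*

*Proof.* Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[0,\varepsilon/2]$ and to $0$ on $[\varepsilon,\infty)$. Put $\chi_i=\chi(r_{(i-1,i)})$ and $u_0=0$, and define recursively

$$t_i=v_i-v_{i-1}+u_{i-1},\qquad u_i=\chi_it_i .$$

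Then $V_i-V_{i-1}=(1-\chi_i)t_i$ and $u_i=\sum_{l\le i}\chi_l\cdots\chi_i\,(v_l-v_{l-1})$.

The product $\chi_l\cdots\chi_i$ vanishes unless $r_{(l-1,i)}\le\varepsilon$. By Lemma 1, its $L^{10}$ norm is at most $(3\varepsilon)^{(i-l+1)/10}$. Since $\delta_l/\delta_i\le C^{i-l}$, Young's inequality gives, for small $\varepsilon$,

$$\sum_i\|u_i\|_{L^{10}}^2/\delta_i^2\le C\varepsilon^{1/5}\mathcal E(v). \tag{12}$$

By (11), $Q(u)\le C\sum_iu_i^2/\delta_i^2$. So (b) holds for a small absolute $\varepsilon$, which we now fix. We also get $\sum_iEt_i^2/\delta_i^2\le C\mathcal E(v)$.

Regard $V$ as a vector field, and set $Z=\langle V,\nabla U\rangle-\operatorname{div}V$. Each $V_e$ vanishes when $x_e$ is small enough, so $Z$ is smooth and bounded, with bounded derivatives. Applying (1) to $f(Y)V$ gives (a). Applying it to $ZV$ and to $(DV)V$ gives

$$EZ^2=E\sum_eb_e(V_e/X_e)^2+E\operatorname{tr}\big((DV)^2\big).$$

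Completing the square, we find

$$Q^+(v)-2E\langle a,V\rangle+EZ^2=\sum_eb_eE\Big(\frac{V_e}{X_e}-s_er_e\Big)^2+E\operatorname{tr}\big((DV)^2\big).$$

It remains to bound the right side by $C\mathcal E(v)$.

In the coordinates $x_i-x_{i-1}$, the matrix $DV$ is triangular, with diagonal entries bounded by $C|t_i|/g_i$. This bounds the trace term.

For $e=(i-1,i)$ we have $|V_e/X_e|\le C|t_i|/g_i$, and $b_e/g_i^2\le C/\delta_i^2$ by (11). This bounds the terms with $|e|=1$.

For $|e|\ge2$, write $V_e/X_e-s_er_e=s_e(r_e^{-1}-r_e)-u_e/(m_er_e)$. By Lemma 1 and Hölder's inequality, its second moment is at most $Cs_e^2/|e|+C\|u_e\|_{L^{10}}^2/m_e^2$. Summing with (11) and (12) proves (c). ∎

*Proof of Theorem 1.* Let $v=H^{-1}a$. Lemma 2 gives $\operatorname{Var}Y\le\frac32Q(v)$. By Lemma 6(a),(b), the number $E[ZY]=E\langle a,V\rangle$ lies between $Q(v)/2$ and $3Q(v)/2$. By Lemma 6(c), $EZ^2\le CQ(v)$. Cauchy–Schwarz now gives $\operatorname{Var}Y\ge cQ(v)$.

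Put $\tilde a_i=a_i\delta_i$ and $\tilde H_{ij}=\delta_iH_{ij}\delta_j$. Lemma 5 says that $c\Lambda\preceq\tilde H\preceq C\Lambda$. Hence

$$Q(v)=\langle a,H^{-1}a\rangle=\langle\tilde a,\tilde H^{-1}\tilde a\rangle\asymp\|\tilde a\|_{-1/2}^2,$$

and the last quantity is twice the sum in the theorem. ∎

## 5 The normal approximation

For $a\ne0$, let $Y=\langle a,X-m\rangle$ and $\sigma^2=\operatorname{Var}Y$. Thus $Y/\sigma$ is the standardization of $\sum_ia_i\lambda_i$. Let $D(a)$ be its total variation distance to $N(0,1)$, and put

$$\tau(a)=\max_i|a_i|\delta_i/\sigma .$$

Theorem 1 evaluates $\tau(a)$ up to absolute constants.

**Theorem 2.** *There is an absolute constant $\gamma>0$ such that the following hold for $n\ge d+3$ and $a\neq0$.*

(a) *$D(a)\le C\big(\sigma^{-2}\sum_ia_i^2\delta_i^2\big)^\gamma$.*

(b) *If all $a_i\ge0$, then $D(a)\le C\tau(a)^{2\gamma/3}$.*

(c) *Along any sequence of $(n,d,a)$ with $d\to\infty$ and all $a_i\ge0$, the variable $Y/\sigma$ converges in distribution to $N(0,1)$ if and only if $\tau(a)\to0$.*

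*Proof of (a).* Let $v=H^{-1}a$, so that $Q(v)\asymp\sigma^2$. By Lemma 6,

$$0\le E(Z-Y)^2\le\sigma^2-Q^+(v)+C\mathcal E(v).$$

Lemmas 2 and 1 give $\sigma^2\le Q^+(v)$ and $0\le Q^+(v)-Q(v)\le\mathcal E(v)$. Thus $E(Z-Y)^2$ and $|\sigma^2-Q(v)|$ are both at most $C\mathcal E(v)$. Lemma 6(b) then gives $E|\langle a,V\rangle-\sigma^2|\le C\sigma\sqrt{\mathcal E(v)}$.

With $f$ and $f'$ evaluated at $Y/\sigma$, Lemma 6(a) shows that

$$E\Big[f'-\frac Y\sigma f\Big]=E\Big[\Big(1-\frac{\langle a,V\rangle}{\sigma^2}\Big)f'\Big]+E\Big[\frac{Z-Y}\sigma f\Big].$$

By Proposition 3,

$$D(a)\le C\sqrt{\mathcal E(v)}/\sigma . \tag{13}$$

To estimate $\mathcal E(v)$, we use Shneiberg's perturbation argument, as applied to nonlocal equations in [2]. Consider the entire matrix function

$$B(\zeta)=\Lambda^{\zeta-1/2}\tilde H\Lambda^{-\zeta-1/2}.$$

Imaginary powers of $\Lambda$ are unitary. So Lemma 5 gives $\|B(\zeta)\|\le C$ for $|\zeta|\le1/4$, and $B(0)\succeq c$. By the Schwarz lemma, $\|B(\zeta)-B(0)\|\le C|\zeta|$. Hence $\|B(\gamma)^{-1}\|\le C$ for some absolute $\gamma\in(0,1/4)$.

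The vector $w_i=v_i/\delta_i$ solves $\tilde Hw=\tilde a$, that is, $B(\gamma)\Lambda^{1/2+\gamma}w=\Lambda^{\gamma-1/2}\tilde a$. Lemma 5 and Hölder's inequality give

$$\sqrt{\mathcal E(v)}\le C\|w\|_{1/2+\gamma}\le C\|\tilde a\|_{\gamma-1/2}\le C\|\tilde a\|_{-1/2}^{1-2\gamma}\,\|\tilde a\|_0^{2\gamma}.$$

Since $\|\tilde a\|_{-1/2}\asymp\sigma$, (13) proves (a).

*Proof of (b).* The matrix $H$ is positive definite with nonpositive off-diagonal entries, so $H^{-1}$ has nonnegative entries. By Theorem 1 and Corollary 1,

$$\sum_i\tilde a_i^2\log(1+h_i)\le C\sum_ia_i^2(H^{-1})_{ii}\le C\sigma^2 . \tag{14}$$

For $M\ge1$, (8) shows that the indicator $w$ of $\{i:h_i\le M\}$ satisfies $\|w\|_{1/2}^2\le C\log(1+M)$. By duality, $\sum_{h_i\le M}\tilde a_i\le C\sigma\sqrt{\log(1+M)}$. Using (14) for the other indices, we get

$$\sigma^{-2}\sum_i\tilde a_i^2\le C\tau(a)\sqrt{\log(1+M)}+\frac C{\log(1+M)} .$$

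We may assume $\tau(a)\le1$. Choose $\log(1+M)=\tau(a)^{-2/3}$ and apply (a).

*Proof of (c).* Sufficiency follows from (b). For necessity, suppose that $Y/\sigma$ tends to $N(0,1)$, but that along a subsequence some index $i$ has $a_i\delta_i\ge c\sigma$. From now on constants may depend on the sequence, but not on the number $T\ge1$ below.

By (14), $h_i\le M$ for a fixed integer $M$. Passing to a further subsequence, we are in one of three cases. In each we choose a set $J\ni i$ and a shift $v$.

1. If $i>d-M$, take $J=\{d-M+1,\dots,d\}$ and $v=t1_J$.
2. If $i\le M$ and $\alpha\to\infty$, take $J=\{1,\dots,M\}$ and $v=-t1_J$.
3. If $i\le M$ and $\alpha$ is bounded, take $J=\{1,\dots,d\}$ and $v=t1_J$.

Here $t=T\sigma/\sum_{j\in J}a_j\le CT\delta_i$, so that $|\langle a,v\rangle|=T\sigma$. In cases 1 and 2,

$$\alpha t^2/m_j^2\to0\qquad(j\in J). \tag{15}$$

Indeed, by Lemma 4(a) this quantity is at most $CT^2d^{-1/3}$ and $CT^2(n/(\alpha d))^{1/3}$, respectively.

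Let $A=\{X_1\ge m_1/2\}$ in case 2, and let $A$ be the whole space otherwise. Lemma 1 gives $P(A)\to1$. For large $d$, the coordinates of $X+v$ are positive and increasing on $A$. The law of $X+v$ given $A$ has relative entropy

$$\mathcal D=E[U(X+v)-U(X)\mid A]-\log P(A)$$

with respect to the law of $X$. We claim that $\limsup\mathcal D\le CT^{7/4}$.

In case 3, $\delta_i\le C/d$, so $U(X+v)-U(X)\le dt\le CT$. In cases 1 and 2, write

$$U(X+v)-U(X)=\langle v,\nabla U(X)\rangle+\sum_eb_e\,\phi(v_e/X_e),\qquad \phi(y)=y-\log(1+y).$$

The first term has mean zero in case 1. In case 2 its integral over $A$ is nonpositive. This follows from (1) and $v_1<0$, on approximating $1_A$ by increasing functions of $x_1$.

The edges $(0,j)$ contribute $o(1)$, by (15) and the bound $\phi(y)\le y^2$ for $y\ge-1/2$. Here we use Lemma 1 in case 1, and $X_j\ge m_1/2$ in case 2.

Every other nonzero term comes from an edge joining $J$ to its complement, and has $v_e=t$. If the outer endpoint is the $l$-th index away from $J$, Lemma 4(c) gives $m_e\ge cl^{2/3}\delta_i$. Since $\phi(y)\le y^{7/4}$ for $y\ge0$, Lemma 1 bounds the total contribution by $CT^{7/4}\sum_ll^{-7/6}$. This proves the claim.

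Under the shifted law, $Y/\sigma$ tends to $N(\pm T,1)$. Relative entropy does not increase under maps and is lower semicontinuous. Hence $T^2/2\le CT^{7/4}$ for every $T\ge1$, a contradiction. ∎

For example, take the sum of the $k$ largest eigenvalues, which is the variance explained in PCA. We have $\delta_i\le C\delta_d$ for all $i$, and (14) gives $\sigma^2\ge ck^{1/3}\delta_d^2$. Corollary 1 gives $\sigma\le Ck^2\delta_d$. So, as $d\to\infty$, this sum is asymptotically normal if and only if $k\to\infty$. For arbitrary ranks, many more terms are needed.

**Corollary 2.** *Let $n\ge d+3$, $1\le k\le d$ and*

$$\kappa=\frac{k(n-d+k)}{n\,d^{1/3}} .$$

*Then $D(1_I)\le C\kappa^{-2\gamma/3}$ for every set $I$ of $k$ ranks. Conversely, if $d\to\infty$ and $\kappa$ stays bounded, there are sets $I$ of $k$ ranks for which no subsequence of the standardized sums converges in distribution to $N(0,1)$.*

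*Proof.* Put $\ell=\min(d,k+\alpha)\asymp d(k+\alpha)/n$. Then $\kappa\asymp k\ell d^{-4/3}$.

Take $v_i=m_i/(m_i+\mu_k)$. At least half of the indices in $I$ are at least $k/2$, so $\langle1_I,v\rangle\ge ck$. For $e=(i,j)$ we have $s_e=\mu_k/((m_i+\mu_k)(m_j+\mu_k))$. By Lemma 4(a),

$$\Sigma:=\sum_{i=1}^d(m_i+\mu_k)^{-2}\le\frac{Cn^2\ell}{(k+\alpha)^4},\qquad Q(v)\le\mu_k^2\Sigma^2+\alpha\Sigma\le\frac{Cnd}{(k+\alpha)^2}.$$

Theorem 1 gives $\sigma\ge c\langle1_I,v\rangle/\sqrt{Q(v)}\ge ck(k+\alpha)/\sqrt{nd}$. Since $\delta_i\le C\delta_d\asymp n^{1/2}d^{-1/6}$, we obtain $\tau(1_I)\le C/\kappa$. Theorem 2(b) proves the first claim.

Now let $\kappa$ be bounded. Then $k\le Cd^{2/3}$, because $k\le\ell$. Put

$$q=\max(1,\lfloor\ell/4k\rfloor),\qquad J=\{q(k+j):1\le j<k\},\qquad I=J\cup\{d\}.$$

For large $d$, every $i\in J$ satisfies $i\le d/2$ and $i\asymp\ell$, so $\delta_i\asymp\ell d^{-4/3}\delta_d$. By Theorem 1 and (7),

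$$\operatorname{Var}\sum_{i\in J}X_i\le C\ell^2d^{-8/3}\delta_d^2\,(k^2+k\log d)\le C\delta_d^2\big(\kappa^2+\kappa d^{-1/3}\log d\big).$$

Also $\operatorname{Var}X_d\asymp\delta_d^2$. So $\tau(1_I)$ is bounded away from zero, and Theorem 2(c) applies. ∎

## 6 Future work: signed coefficients and non-normal limits

For coefficients of both signs, Theorem 2(a) gives only a sufficient condition for normality. We have not proved a central limit theorem for the alternating sum $\sum_i(-1)^i\lambda_i$, and it is natural to ask whether $\tau(a)\to0$ suffices for all real $a$.

When $\tau(1_I)$ does not tend to zero and $n/d$ tends to a limit larger than one, we expect the limit laws to be those of a normal variable plus independent sums of Airy points. We have shown only that they are not normal.

The exponent $\gamma$ has not been optimized. The cases $d\le n\le d+2$ are not covered, since Lemma 1 uses $\alpha\ge1$. For the choice of $k$ in PCA, it would be useful to have the same criterion for a general population covariance matrix.
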